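# The Tradeoff between Input Data and Simulation Effort in Black-box Convex Simulation Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a $d$-dimensional simulation optimization problem in which a black-box simulator is driven by records from an unknown nonparametric distribution. The expected performance is smooth and strongly convex, with condition number $\kappa$ above a universal constant. Each output has variance at most $\sigma^2$, and nothing is assumed about the sample paths. We determine how many records are needed to find an $\epsilon$-optimal decision with probability $1-\delta$ from $T$ replications. The results hold for small $\epsilon$, under a mild growth condition on $\kappa$ and $1/\epsilon$, and for budgets above a fixed polynomial.

In units of $\sigma^2/\epsilon^2$, the answer is $\Theta(d+\log(1/\delta))$ if $T\ge e^d$. For polynomial budgets it is $d\min\{\kappa,d\}\log(1/\delta)$, up to a factor $\log^2T$. If $\kappa\ge d$, $T\le e^d$ and $\delta\le1/T$, it is $\Theta(d^2\log(1/\delta)/\log^2T)$, which gives the whole tradeoff up to constants. Thus, unlike in the smooth parametric setting, polynomial simulation effort cannot in general attain the accuracy that the data permit. With bounded fourth moments, $\kappa\le d/\log T$ and $\delta\le e^{-d}$, the answer is $\Theta(\kappa\log(1/\delta))$, and the lower bound holds even for Gaussian inputs. All lower bounds are unconditional. We also obtain the minimax regret under streaming data, up to logarithmic factors.

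**Additional Key Words and Phrases:** multi-period simulation optimization, nonparametric input model risk, statistical-computational tradeoff

## 1 INTRODUCTION

A simulation optimization (SO) study consumes two resources: observations of the target system and replications of its simulator. This paper asks how far the second can substitute for the first. The following variant of the emergency medical service example of He, Shanbhag and Song [9] illustrates our setting.

- A provider chooses locations for its mobile ambulance stations. Each week produces one *record*, namely that week's log of calls. The simulator can replay any log under any choice of locations and report the average response time. Replays are cheap, but records arrive slowly. Since dispatching decisions change abruptly as a station moves, the average over finitely many logs need not be convex or continuous, even if the true expected response time is smooth and convex.

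The central question of [9] is how much simulation is needed to keep pace with a benchmark that simulates without limit. That paper treats parametric inputs, assuming that the objective is strongly convex at every parameter value and that its gradient is Lipschitz in the parameter. With $N$ observations, $O(N)$ replications suffice if an unbiased gradient estimator is available, and $O(N^{3/2})$ suffice with simultaneous perturbation. Nonparametric input modeling is singled out there as an important open direction.

We show that the answer is qualitatively different for nonparametric inputs when only the *true* objective is assumed convex. In $d$ dimensions, unlimited simulation achieves sub-optimality of order $\sqrt{d/N}$. With any polynomial budget, the best possible order is $\sqrt{d\min\{\kappa,d\}/N}$ up to logarithms, where $\kappa$ is the condition number. The simulation budget therefore determines how much of the information in the data can be used.

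### 1.1 Literature review

SO with streaming parametric input data is studied in [9, 13, 20]. In derivative-free stochastic optimization, each query usually receives fresh noise, so data and queries are a single resource [18]. Reusing a sample at two or more decisions is analyzed in [6, 16], under convexity or Lipschitz conditions on the sample paths.

The closest work concerns *approximately convex* functions, for which an oracle returns a convex function plus a uniformly bounded error. Belloni et al. [4] and Feldman, Guzmán and Vempala [8] show that simulated annealing [11] tolerates errors of order $\epsilon/d$. Singer and Vondrák [19] and Risteski and Li [17] prove query lower bounds by hiding a random direction. For Lipschitz functions, [17] identifies the threshold $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$ up to logarithms. Related results cover stationary points [10] and highly smooth objectives [14].

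These results do not determine the number of records needed, because the queries depend on the data. A union bound over a net, as in [4, Section 6], calls for about $d^3/\epsilon^2$ samples. The authors of [4] remark that restricting the union bound to visited points appears difficult. The loss caused by adaptivity is also raised in [8].

**Gaps.** To our knowledge, three questions have remained open. (i) *Attainability:* can polynomial effort reach the statistical limit? (ii) *Data reuse:* what does it cost to query the same records adaptively? (iii) *Tails:* does the answer depend on moments beyond the variance?

### 1.2 Contributions

Under the assumptions and parameter ranges of Section 3, we obtain the following results.

(i) We prove lower bounds on the number of records that hold for every procedure and every simulation budget $T$.

(ii) We give two algorithms, Replay Stochastic Approximation (**RpSA**) and Replay Annealing (**RpAN**). Under bounded variance they match the lower bound up to a factor $\log^2T$. They match it up to constants when $\kappa\ge d$ and $\delta\le1/T$.

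(iii) Under bounded fourth moments, we obtain matching bounds when $\kappa\le d/\log T$ and $\delta\le e^{-d}$. In this range, heavy tails cost a factor of at least $d/\log T$ in data, although they cost only a constant factor with unlimited simulation.

(iv) We extend **RpAN** to bounded convex objectives on convex bodies, where it needs about $d^2/\epsilon^2$ records in place of $d^3/\epsilon^2$.

Section 2 describes the problem and the algorithms, and Section 3 states the main results. Section 4 gives the lower bounds, Sections 5–7 analyze the algorithms, and Section 8 concludes. Complete proofs appear in the Supplementary Material (SM) that follows the references.

**Notation.** We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. The constants $c$ and $C$ may change between occurrences. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable or vector.

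## 2 PROBLEM AND ALGORITHM DESCRIPTION

### 2.1 Problem statement

An instance consists of a distribution $P$ on a record space $\mathcal Z$ and a measurable simulator $F:\mathbb R^d\times\mathcal Z\to\mathbb R$. Any auxiliary random numbers are regarded as part of the record. The problem is

$$\min_{x\in\mathbb R^d} f(x),\qquad f(x)\triangleq\mathbb E_{Z\sim P}[F(x,Z)].$$

Let $x^*$ be the minimizer and $f^*=f(x^*)$. We call $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$.

An *$(N,T)$-procedure* observes $N$ i.i.d. records from $P$, evaluates $F$ at no more than $T$ adaptively chosen pairs $(x,z)$, and returns a decision. The input $z$ need not be an observed record. The procedure may randomize and may perform unlimited computation between replications. It knows the constants in the assumptions below, but not $F$ or $P$. Our lower bounds use $\mathcal Z=\mathbb R^d$, and our upper bounds hold for every $\mathcal Z$.

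In the multi-period problem, one record arrives at the start of each period $k=1,\dots,K$, after which a decision $x_k$ is implemented. As in [9], the regret is $\sum_{k\le K}\mathbb E[f(x_k)-f^*]$.

### 2.2 Algorithm definition

In both algorithms, $\kappa=L/\mu$ and $R$ are the problem constants of Assumption 1 below. The remaining parameters are specified in Definitions 5.1 and 6.1.

**RpSA** replays each record $2d$ times and then discards it. Each stage is warm-started from the previous one. Along with the decision $x$, the algorithm updates a matrix $X$ that widens the perturbations in directions where the gradient estimates have been noisy. Let

$$\mathcal K=\{(x,X):X\succeq xx^\top,\ \operatorname{tr}X\le1\},$$

and let $\Pi_{\mathcal K}$ be the projection onto this convex set in the Euclidean–Frobenius norm.

> **Algorithm 1 (RpSA).** Set $y_0=0$. For $j=1,\dots,J$:
>
> [1] Let $F_j(x,z)=F(y_{j-1}+\rho_jx,z)$ and $(x_1,X_1)=(0,0)$.
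>
> [2] For $i=1,\dots,M_j$, take a new record $Z$ and independent $\xi_1,\dots,\xi_d\sim\mathcal N(0,I)$. Set $\Sigma=(X_i-x_ix_i^\top+I/d)/(64\kappa)$ and
> $$H=\frac1{2d}\sum_{l=1}^d\big[F_j(x_i+\Sigma^{1/2}\xi_l,Z)-F_j(x_i-\Sigma^{1/2}\xi_l,Z)\big]\xi_l,$$
> $$G=\Sigma^{-1/2}H,\qquad g=G\,\mathbf 1\{\lambda_j\|G\|\le1/4\},$$
> $$(x_{i+1},X_{i+1})=\Pi_{\mathcal K}\big(x_i-\eta_j(1+2\lambda_jg^\top x_i)g,\ X_i+\eta_j\lambda_jgg^\top\big).$$
>
> [3] Set $y_j=y_{j-1}+\rho_jM_j^{-1}\sum_{i\le M_j}x_i$.
>
> Return $y_J$.

**RpAN** builds one estimate $\hat f$ of $f$ and uses the same records at every step. We take $\hat f(x)$ to be the median of the sample means of $F(x,\cdot)$ over $B$ fixed disjoint blocks of records [15]. Suppose that $\operatorname{Var}F(x,Z)\le\sigma^2$ and that each block has $\lceil4\sigma^2/\Delta^2\rceil$ records. Then Chebyshev's and Hoeffding's inequalities give, for each fixed $x$,

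$$\Pr\{|\hat f(x)-f(x)|>\Delta\}\le e^{-B/8}.\tag{1}$$

> **Algorithm 2 (RpAN).** Draw $x\sim\mathcal N(0,R^2I)$. For $j=1,\dots,J$:
>
> [1] Let $\hat U_j(\cdot)=\beta_j\hat f(\cdot)+\|\cdot\|^2/(2R^2)$ and $L_j=\beta_jL+R^{-2}$.
>
> [2] Repeat $S$ times: draw $x'\sim\mathcal N(x,I/(dL_j))$, and replace $x$ by $x'$ with probability $\frac12\min\{1,e^{\hat U_j(x)-\hat U_j(x')}\}$.
>
> Return $x$.

## 3 OVERVIEW OF MAIN RESULTS

**Assumption 1.** *The function $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\|x^*\|\le R$.*

**Assumption 2.** *For all $x$, $\operatorname{Var}F(x,Z)\le\sigma^2$.*

**Assumption 3.** *For all $x$, $\mathbb E(F(x,Z)-f(x))^4\le3\sigma^4$.*

Let $N_2(T)$ be the least $N$ for which some $(N,T)$-procedure returns an $\epsilon$-solution with probability at least $1-\delta$ on every instance satisfying Assumptions 1–2. Define $N_4(T)$ in the same way under Assumptions 1–3. Throughout, $T\ge3$ and

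$$\kappa=\frac L\mu,\quad n_0=\frac{\sigma^2}{\epsilon^2},\quad \ell=\log\frac1\delta,\quad\Lambda=\log\frac{dLR^2}\epsilon,\quad D=\max\Big\{1,\frac d{\log T}\Big\}.$$

We use the following parameter ranges, in which $\kappa_0$ and $C_*$ are sufficiently large universal constants.

**(C1)** $\kappa\ge\kappa_0$, $\delta\le1/8$ and $\epsilon\le\mu R^2/50$.

**(C2)** $d\Lambda\epsilon\le\sigma$.

**(C3)** $\kappa\Lambda\le e^d$ and $T\ge(\kappa dn_0\ell)^{C_*}$.

**Theorem 3.1 (Bounded variance).** *Under (C1)–(C3),*

$$d+D\min\{\kappa,D\}\,\ell\ \lesssim\ \frac{N_2(T)}{n_0}\ \lesssim\ \min\big\{Dd+D^2\ell,\ d\min\{\kappa,d\}\,\ell\big\}.$$

*The lower bound needs only (C1).*

**Theorem 3.2 (Bounded fourth moment).** *Under (C1)–(C3) and $\kappa\le d$,*

$$d+\min\{\kappa,D\}\,\ell\ \lesssim\ \frac{N_4(T)}{n_0}\ \lesssim\ \kappa(d+\ell).$$

*The lower bound needs only (C1). It holds even if $P$ is known to be $\mathcal N(\theta,I)$ for some $\theta$ and every output is Gaussian.*

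Table 1 lists the main cases in which the bounds meet. The third row uses $d\le D\log T\le D\ell$.

**Table 1.** Records needed, in units of $\sigma^2/\epsilon^2$, under (C1)–(C3).

| Outputs | Range | Records | Tight up to |
|---|---|---|---|
| Either class | $T\ge e^d$ | $d+\ell$ | constants |
| Bounded variance | all $T,\kappa,\delta$ | $d\min\{\kappa,d\}\,\ell$ | $\log^2T$ |
| Bounded variance | $\kappa\ge D$, $\delta\le1/T$ | $D^2\ell$ | constants |
| Bounded fourth moment | $\kappa\le D$, $\delta\le e^{-d}$ | $\kappa\ell$ | constants |

For example, if $\kappa\ge d$, $T\le e^d$ and $\delta=1/T$, then

$$N_2(T)\cdot\log T\ \asymp\ \sigma^2d^2/\epsilon^2 .$$

In this range, saving a large constant factor in data requires raising the simulation budget to a power. At $\delta=1/8$, Theorem 3.1 shows that staying within a constant factor of the statistical limit requires $\log T\gtrsim\min\{\kappa,\sqrt d\}$.

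The same gap appears with streaming data. Let $\mathrm{Reg}(K,T)$ be the minimax regret under Assumptions 1–2, for a known horizon $K$ and at most $T$ replications in total.

**Corollary 3.3 (Multi-period regret).** *Let $\kappa\ge\kappa_0$ and $\Gamma=\kappa d\max\{\sigma/(\mu R^2),\mu R^2/\sigma\}$. There is a universal $C$ such that, for $K\ge\Gamma^C$ and $T\ge K^C$,*

$$\frac{\sigma\sqrt{d\min\{\kappa,d\}K}}{\log T}\lesssim\mathrm{Reg}(K,T)\lesssim\sigma\sqrt{d\min\{\kappa,d\}K}\,\log K,$$

*whereas $\sigma\sqrt{dK}\lesssim\mathrm{Reg}(K,\infty)\lesssim\sigma\sqrt{dK}\log K$.*

These rates do not contradict the $O(1/N)$ sub-optimality of [9], which rests on smooth dependence on a finite-dimensional input parameter.

## 4 LOWER BOUNDS ON THE INPUT DATA SIZE

### 4.1 A hidden valley

Fix a $C^2$ function $b:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a unit vector $u$, define the band

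$$\mathcal B_u=\{x:|u^\top x|\le\gamma\|x\|\}.$$

If $u$ is uniform on the sphere, then any fixed point lies outside $\mathcal B_u$ with probability at most $2e^{-d\gamma^2/2}$ [3, Lemma 2.2].

**Lemma 4.1.** *There is a universal $C_0\ge8$ with the following property. Let $0<a\le1/C_0$, $r=\sqrt{C_0a}$ and $0<\gamma\le\sqrt{a/2}$. For each unit vector $u$ there is a function $h_u$, jointly continuous in $(u,x)$, such that:*

*(i) $h_u$ is $a$-strongly convex, has $3$-Lipschitz gradient, and has its minimizer in the unit ball;*

*(ii) $h_u(x)=\frac{1+a}2\|x\|^2-a\,b(\|x\|/r)\,u^\top x$ on $\mathcal B_u$;*

*(iii) $h_u(x)\ge\min h_u+a/16$ on $\mathcal B_u$.*

Hiding the optimum outside a band is the idea of [17, 19]. Lemma 4.1 supplies three further properties that we need: smoothness with strong convexity, the sharp dependence on $\gamma$, and *exact linearity in $u$* on the band. The last property allows Gaussian noise to conceal $u$.

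### 4.2 Rate analysis

We take $\kappa_0=16C_0$. The first bound is the usual statistical one.

**Lemma 4.2.** *Under (C1), $N_2(T)\ge N_4(T)\gtrsim n_0(d+\ell)$ for every $T\le\infty$.*

**Theorem 4.3.** *Suppose that (C1) holds and $m\triangleq\min\{\kappa,D\}\ge\kappa_0$. Then*

*(i) $N_2(T)\gtrsim n_0Dm\ell$, and*

*(ii) $N_4(T)\gtrsim n_0m\ell$.*

*The instances in part (ii) and in Lemma 4.2 have $P=\mathcal N(\theta,I)$ and Gaussian outputs.*

In part (i), the slope leading into the valley is carried by a rare input, a device familiar from mean estimation [5]. When that input has not been observed, the sample average is still uniformly within $O(\epsilon/\sqrt{Dm})$ of $f$. Its exact minimizer is then an excellent decision, but $T$ replications are unlikely to find it.

## 5 REPLAY STOCHASTIC APPROXIMATION

**Definition 5.1.** Let $\nu=d$ under Assumption 2 alone, and $\nu=1$ if Assumption 3 also holds. Let $\rho_j=2^{1-j}R$ and $\epsilon_j=\mu\rho_j^2/8$, and let $J$ be the first index with $\epsilon_J\le\epsilon$. Put $s_j=\sigma+d\epsilon_j$ and $\ell_j=\ell+J-j+1$. For a small universal constant $c_0$, set

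$$\lambda_j=\frac{c_0\epsilon_j}{\nu\kappa s_j^2},\qquad\eta_j=\frac{\nu\lambda_j}d,\qquad M_j=\Big\lceil\frac{2(d/\nu+\ell_j)}{\lambda_j\epsilon_j}\Big\rceil.$$

**Theorem 5.2 (RpSA).** *Suppose that Assumptions 1–2, (C1) and (C2) hold, that $\kappa\le d$, and that the parameters are as in Definition 5.1. Then* **RpSA** *returns an $\epsilon$-solution with probability at least $1-\delta$. It uses $N\lesssim n_0\kappa(d+\nu\ell)$ records and $2dN$ replications.*

Two facts drive the proof. First, by Bessel's inequality, $2d$ replays of one record make $\mathbb E\|H\|^2$ of order $s_j^2$ rather than $ds_j^2$. Second, the update of $X$ implements a variance bonus of the kind used in high-probability bandit bounds [1, 21]. Under Assumption 3, the bonus reduces the cost of confidence by a factor $d$.

## 6 REPLAY ANNEALING

**RpAN** has a work parameter $w\in\{1,\dots,d\}$ that trades replications for records.

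**Definition 6.1.** Let $\Delta=w\epsilon/(12d)$, $\beta_0=0$ and $\beta_1=1/(4dLR^2)$. Set $\beta_{j+1}=\min\{(1+\frac1{2d})\beta_j,\,12d/\epsilon\}$, and let $J$ be the first index with $\beta_J=12d/\epsilon$. Set $S=\lceil10^5e^{2w}\kappa d\log(16J^2e^{4w})\rceil$.

**Lemma 6.2 (Pointwise accuracy suffices).** *Let $f$ satisfy Assumption 1 and let $\epsilon\le LR^2$. Let $\hat f$ be a jointly measurable real-valued random function, independent of the algorithm's random numbers, such that*

$$\sup_x\Pr\{|\hat f(x)-f(x)|>\Delta\}\le q_0\triangleq(8JS)^{-2}e^{-10w}.$$

*With the parameters of Definition 6.1,* **RpAN** *returns an $\epsilon$-solution with probability at least $1-e^{-w}$.*

The supremum is outside the probability, so $\hat f$ may be arbitrarily wrong somewhere for every data set. Warm starts keep the law of each query close, in an $L^2$ sense, to a distribution that does not depend on the data. Adaptivity therefore costs a term of order $w$ in the number of blocks, where a net would cost order $d$. This is in the spirit of the max-information bounds of [7].

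**Theorem 6.3 (RpAN).** *Suppose that Assumptions 1–2, (C1) and (C2) hold. For each $w\in\{1,\dots,d\}$, independent runs of* **RpAN** *followed by a selection step return an $\epsilon$-solution with probability at least $1-\delta$, using*

$$N\lesssim n_0\frac{d^2}{w^2}\big(w+\log(\kappa d\Lambda)\big)\Big(1+\frac\ell w\Big)$$

*records and at most $e^{2w}(\kappa dn_0\ell)^C$ replications.*

## 7 REPLAY ANNEALING WITHOUT SMOOTHNESS OR STRONG CONVEXITY

In Theorem 6.3, the number of records depends on $\kappa$ only logarithmically. Regularization therefore removes Assumption 1 at little cost in data.

**Theorem 7.1.** *Let $\mathcal X$ be a known convex body that contains the unit ball and lies in the ball of radius $R$, both centered at $0$. Let $f:\mathcal X\to[0,M]$ be convex, and let Assumption 2 hold on $\mathcal X$. Suppose that $\epsilon\le\min\{\sigma,M/2\}$ and $\delta\le1/8$.*

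*(i) An $\epsilon$-solution over $\mathcal X$ can be found with probability at least $1-\delta$ from $O(n_0d^2\ell\log(dRM/\epsilon))$ records. The procedure simulates only feasible decisions, and its effort is polynomial in $d$, $R$, $M/\epsilon$, $n_0$ and $\ell$.*

*(ii) If $\mathcal X$ is the unit ball, $M\ge8d\epsilon$ and $D\ge\kappa_0$, then every procedure with this guarantee and budget $T$ needs $N\gtrsim n_0d^2\ell/\log^2T$.*

## 8 CONCLUDING REMARKS AND FUTURE WORK

When only the true objective is convex and the outputs have bounded variance, the benchmark of unlimited simulation is out of reach in high dimensions. At constant confidence, a polynomial budget multiplies the data requirement by $\min\{\kappa,d\}$, up to logarithms. Stochastic approximation attains this limit when $\kappa\le d$, and annealing attains it when $\kappa\ge d$.

Some cases are not settled here. Under bounded variance, a factor of up to $\log^2T$ remains outside the constant-factor rows of Table 1. Under bounded fourth moments, we do not know whether a polynomial gap exists at constant confidence. It would also be useful to know how much sample-path regularity removes the gap.

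## REFERENCES

[1] J. Abernethy and A. Rakhlin. 2009. Beating the adaptive bandit with high probability. In *COLT*.

[2] C. Andrieu, A. Lee, S. Power, and A. Q. Wang. 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability* 34. arXiv:2211.08959.

[3] K. Ball. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*. Cambridge University Press.

[4] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin. 2015. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In *COLT*. arXiv:1501.07242.

[5] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. 2016. Sub-Gaussian mean estimators. *Annals of Statistics* 44.

[6] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. 2015. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Transactions on Information Theory* 61.

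[7] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. 2015. Generalization in adaptive data analysis and holdout reuse. In *NeurIPS*.

[8] V. Feldman, C. Guzmán, and S. Vempala. 2021. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *Mathematics of Operations Research* 46. arXiv:1512.09170.

[9] L. He, U. V. Shanbhag, and E. Song. 2024. Stochastic approximation for multi-period simulation optimization with streaming input data. *ACM Transactions on Modeling and Computer Simulation* 34.

[10] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan. 2018. On the local minima of the empirical risk. In *NeurIPS*.

[11] A. T. Kalai and S. Vempala. 2006. Simulated annealing for convex optimization. *Mathematics of Operations Research* 31.

[12] T. Lattimore. 2024. *Bandit Convex Optimisation*. arXiv:2402.06535.

[13] T. Liu, Y. Lin, and E. Zhou. 2021. A Bayesian approach to online simulation optimization with streaming input data. In *Winter Simulation Conference*.

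[14] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. 2026. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.

[15] A. S. Nemirovsky and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[16] Y. Nesterov and V. Spokoiny. 2017. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics* 17.

[17] A. Risteski and Y. Li. 2016. Algorithms and matching lower bounds for approximately-convex optimization. In *NeurIPS*.

[18] O. Shamir. 2013. On the complexity of bandit and derivative-free stochastic convex optimization. In *COLT*.

[19] Y. Singer and J. Vondrák. 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*.

[20] D. Wu, Y. Wang, and E. Zhou. 2022. Data-driven ranking and selection under input uncertainty. *Operations Research*.

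[21] J. Zimmert and T. Lattimore. 2022. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*.

# SUPPLEMENTARY MATERIAL

## A PROOFS FOR SECTION 4

Let $\phi(x)=b(\|x\|)x/2$, so that $\|\phi\|\le1$. Let $\Pr_\theta$ denote the joint law of $N$ records from $\mathcal N(\theta,I)$ and the procedure's random numbers. The likelihood ratio between two such laws has second moment $e^{N\|\theta-\theta'\|^2}$. Hence, by the Cauchy–Schwarz inequality, every event $E$ satisfies

$$\Pr\nolimits_\theta(E)\ge\Pr\nolimits_{\theta'}(E)^2\,e^{-N\|\theta-\theta'\|^2}.\tag{2}$$

### A.1 Proof of Lemma 4.1

Write $t=u^\top x$. For $x\ne0$ let $\psi(x)=t\,[1-b(4t/\|x\|^2)]$, set $\psi(0)=0$, and define

$$\tau(x)=b(\|x\|/r)\,t+[1-b(\|x\|/r)]\,\psi(x).$$

*Hessian of $\tau$.* The function $v=t/\|x\|^2$ satisfies $\|\nabla v\|=\|x\|^{-2}$ and $\|\nabla^2v\|\lesssim\|x\|^{-3}$. The derivatives of $b(4v)$ vanish unless $1/4\le v\le1/2$. In that region, $|t|\le\|x\|^2/2$ and $\|x\|\le4$. Therefore, for $x\neq0$,

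$$|\psi|\le\|x\|,\qquad\|\nabla\psi\|\lesssim1,\qquad\|\nabla^2\psi\|\lesssim\|x\|^{-2}.$$

The gradient and Hessian of $b(\|x\|/r)$ are $O(1/r)$ and $O(1/r^2)$, and they vanish unless $r\le\|x\|\le2r$. Also, $\tau=t$ when $\|x\|\le r$. Thus $\tau$ is $C^2$, and there is a universal $C_0\ge8$ such that $\|\nabla^2\tau\|\le C_0/r^2$ for every $r\le1$. With this $C_0$, we have $\|a\nabla^2\tau\|\le1$.

*Construction.* Let $\varrho=1-\gamma^2$ and

$$\chi(s)=\begin{cases}s^2-\varrho^2/4,&0\le s\le\varrho/2,\\ \varrho s-\varrho^2/2,&\varrho/2\le s\le\varrho,\\ s^2/2,&s\ge\varrho.\end{cases}$$

Put $g(x)=\chi(\|x-u\|)+t-1/2$. The function $\chi$ is $C^1$, and both $\chi''(s)$ and $\chi'(s)/s$ lie in $[0,2]$ wherever they are defined. Hence $g$ is convex with $2$-Lipschitz gradient. Moreover, $g(x)=\|x\|^2/2$ when $\|x-u\|\ge\varrho$. Define

$$h_u=g-a\tau+\tfrac a2\|\cdot\|^2.$$

(i) On the open set $\{\|x-u\|<1\}$ we have $\|x\|^2<2t$, so $\tau=t$ is linear there. On the open set $\{\|x-u\|>\varrho\}$, the Hessian of $g-a\tau$ lies between $0$ and $2I$. These two sets cover $\mathbb R^d$, so $g-a\tau$ is convex with $2$-Lipschitz gradient. Since $\nabla h_u(0)=-au$, strong convexity places the minimizer in the unit ball.

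(ii) On $\mathcal B_u$ we have $\|x-u\|^2\ge1-\gamma^2\ge\varrho^2$, so $g=\|x\|^2/2$. If also $\|x\|\ge r$, then $4t/\|x\|^2\le4\gamma/r\le1$, so $\psi=0$. Hence $\tau=b(\|x\|/r)\,t$ on $\mathcal B_u$.

(iii) We have $g(u/2)=\varrho\gamma^2/2\le a/4$, so $h_u(u/2)\le a/4-a/2+a/8=-a/8$. On $\mathcal B_u$, part (ii) gives

$$h_u\ge\|x\|^2/2-a\|x\|\ge-a^2/2\ge-a/16.\qquad\square$$

### A.2 Proof of Lemma 4.2

Choose a universal $\alpha\in(0,1)$ such that, for all $\|v\|\le1$, the function $\|x\|^2/2-2\alpha v^\top\phi(x)$ has Hessian between $I/2$ and $3I/2$. Its minimizer is $\alpha v$. Let $A=100\epsilon/\alpha^2$, $\rho^2=A/(2\mu)$ and $\vartheta=2\alpha A/\sigma$. Consider

$$F(x,z)=\tfrac A2\|x/\rho\|^2-\sigma z^\top\phi(x/\rho),\qquad P=\mathcal N(\vartheta v,I).$$

The Hessian of $f$ lies between $\mu I$ and $3\mu I$. The minimizer $x^*=\alpha\rho v$ satisfies $\|x^*\|^2\le50\epsilon/\mu\le R^2$. Thus Assumptions 1–3 hold, and $F$ does not depend on $v$.

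For the returned decision $\hat x$, let $E_v=\{\|\hat x/(\alpha\rho)-v\|\le1/5\}$. By strong convexity, a successful procedure has $\Pr_{\vartheta v}(E_v)\ge1-\delta$. Then (2) gives $\Pr_0(E_v)\ge\frac34e^{-N\vartheta^2}$.

The unit ball contains $2^d$ points at mutual distance at least $1/2$, and their events $E_v$ are disjoint. Hence $\frac34\,2^de^{-N\vartheta^2}\le1$. If $\|v\|=1$, then $E_v$ is disjoint from $E_0$, so $\frac34e^{-N\vartheta^2}\le\delta$. Since $\vartheta^2\asymp1/n_0$, the lemma follows. $\square$

### A.3 Proof of Theorem 4.3

Apply Lemma 4.1 with $a=16/m$ and $\gamma^2=8/D$. Let $A=32\epsilon/a$, $\rho^2=3A/L$ and $f_u(x)=Ah_u(x/\rho)$. This function has $L$-Lipschitz gradient and strong convexity parameter $aL/3\ge\mu$. Its minimizer has squared norm at most $\rho^2\le6\epsilon/\mu\le R^2$. Every point of $\mathcal B_u$ has sub-optimality at least $2\epsilon$.

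Put $f_0(x)=A(1+a)\|x/\rho\|^2/2$, $\Phi(x)=\phi(x/(r\rho))$ and $\omega=64\epsilon r$, so that $\omega^2\asymp\epsilon^2/m$. Since $\Phi(x)$ is parallel to $x$, Lemma 4.1(ii) gives

$$f_u=f_0-\omega u^\top\Phi\quad\text{and}\quad|f_u-f_0|\le\omega\gamma\qquad\text{on }\mathcal B_u.\tag{3}$$

If $u$ is uniform and independent of a list of at most $T+1$ points, then

$$\Pr\{\text{all the points lie in }\mathcal B_u\}\ge1-2(T+1)T^{-4}\ge1/2.\tag{4}$$

**Part (i).** Let $\tilde f_u$ equal $f_0$ on $\mathcal B_u$ and $f_u$ elsewhere. Let $Q=\mathcal N(0,I)$ and $q=\omega^2\gamma^2/(\sigma^2+\omega^2\gamma^2)$. Draw $u$ uniformly and $\zeta\sim Q$ independently, and consider the instance

$$P=(1-q)Q+q\,\delta_\zeta,\qquad F(x,z)=\tilde f_u(x)+q^{-1}\mathbf 1\{z=\zeta\}\,(f_u(x)-\tilde f_u(x)),$$

where $\delta_\zeta$ is the point mass at $\zeta$. The mean output is $f_u$. By (3), the variance is at most $\omega^2\gamma^2(1-q)/q=\sigma^2$.

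Consider a reference run of the procedure in which the records come from $Q$ and every query $(x,z)$ is answered by $f_0(x)$. This run is independent of $(u,\zeta)$. Generate the actual records by replacing each reference record with $\zeta$, independently with probability $q$.

Almost surely, the reference run never queries the input $\zeta$. Suppose that no record is replaced, and that all decisions queried or returned in the reference run lie in $\mathcal B_u$. By induction over the queries, the actual run then coincides with the reference run, and so it fails. By (4),

$$\delta\ge\tfrac12(1-q)^N\ge\tfrac12\exp(-N\omega^2\gamma^2/\sigma^2).$$

Since $\omega^2\gamma^2/\sigma^2\asymp1/(n_0Dm)$ and $\delta\le1/8$, part (i) follows.

**Part (ii).** Let $\theta_u=-\omega u/\sigma$ and consider

$$P=\mathcal N(\theta_u,I),\qquad F(x,z)=f_u(x)+\sigma(z-\theta_u)^\top\Phi(x).$$

The output is Gaussian with mean $f_u(x)$ and variance at most $\sigma^2$. By (3), for $x\in\mathcal B_u$ it equals $F_0(x,z)=f_0(x)+\sigma z^\top\Phi(x)$, which does not involve $u$.

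Let $E_u$ be the event that the procedure, run with the simulator $F_0$, queries and returns only decisions in $\mathcal B_u$. By (4), $\Pr_0(E_u)\ge1/2$ for some $u$. On $E_u$ the run with $F$ is identical to the run with $F_0$, and it fails. Hence (2) gives

$$\delta\ge\Pr\nolimits_{\theta_u}(E_u)\ge\tfrac14\exp(-N\omega^2/\sigma^2).$$

Since $\omega^2/\sigma^2\asymp1/(n_0m)$ and $\delta\le1/8$, part (ii) follows. $\square$

## B PROOF OF THEOREM 5.2

Fix a stage $j$, condition on the earlier stages, and suppose that $\|y_{j-1}-x^*\|\le\rho_j$. We show that $f(y_j)-f^*\le\epsilon_j$ with probability at least $1-e^{-\ell_j}$. By strong convexity, this implies $\|y_j-x^*\|\le\rho_{j+1}$.

Write $\lambda,\eta,s$ for $\lambda_j,\eta_j,s_j$. The rescaled objective $f_j(x)=f(y_{j-1}+\rho_jx)$ has a minimizer $y$ in the unit ball, and its gradient is Lipschitz with constant $L'=8\kappa\epsilon_j$. Let $V_i=X_i-x_ix_i^\top$, and let $\mathbb E_i$ denote expectation given the history before step $i$. The definition of $\Sigma$ gives

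$$\operatorname{tr}\Sigma\le\frac1{32\kappa},\qquad G^\top V_iG+\frac{\|G\|^2}d=64\kappa\|H\|^2.\tag{5}$$

*Step 1: the mean of $G$.* By Gaussian integration by parts, $\mathbb E_iG$ is the gradient at $x_i$ of the convex function $x\mapsto\mathbb E_\xi f_j(x+\Sigma^{1/2}\xi)$. This function lies between $f_j$ and $f_j+L'\operatorname{tr}\Sigma/2\le f_j+\epsilon_j/8$. Hence

$$\mathbb E_i\,G^\top(x_i-y)\ge f_j(x_i)-f^*-\epsilon_j/8.\tag{6}$$

*Step 2: the moments of $H$.* Let $p=2$ under Assumption 2 alone and $p=4$ under Assumption 3. All norms in this step are conditional on the history. We claim that

$$\|H\|_p\lesssim s.\tag{7}$$

Put $W=[F_j(x_i+\Sigma^{1/2}\xi,Z)-F_j(x_i-\Sigma^{1/2}\xi,Z)]/2$. Given $Z$, the vector $H$ is an average of $d$ independent copies of $W\xi$. Let $\bar H=\mathbb E[W\xi\mid Z]$. Bessel's inequality gives $\|\bar H\|^2\le\mathbb E[W^2\mid Z]$, so $\|\bar H\|_p\le\|W\|_p$.

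For i.i.d. centered vectors $Y_l$ and $p\in\{2,4\}$, expanding the power gives $\mathbb E\|\sum_{l\le d}Y_l\|^p\le3d^{p/2}\mathbb E\|Y_1\|^p$. Consequently,

$$\|H\|_p\lesssim\|W\|_p+d^{-1/2}\|W\xi\|_p.$$

Let $\bar W=\mathbb E[W\mid\xi]$. Given $\xi$, the $L^p$ norm of $W-\bar W$ is at most $2\sigma$. Moreover,

$$|\bar W|\le|\nabla f_j(x_i)^\top\Sigma^{1/2}\xi|+L'\xi^\top\Sigma\xi/4,\qquad\|\nabla f_j(x_i)\|\le2L'.$$

With (5), this yields $\|\bar W\|_8\lesssim\sqrt\kappa\,\epsilon_j\le d\epsilon_j$. Since $\|\xi\|_8\lesssim\sqrt d$, Hölder's inequality proves (7).

*Step 3: a pathwise inequality.* Step [2] of Algorithm 1 is a projected gradient step for the affine function

$$\mathcal A_i(x,X)=g^\top(x-x_i)-\lambda\big[g^\top Xg-2(g^\top x)(g^\top x_i)+(g^\top x_i)^2\big].$$

Because $\lambda\|g\|\le1/4$ and $\|x_i\|\le1$, the squared norm of its gradient is at most $4\|g\|^2$. The point $(y,yy^\top)\in\mathcal K$ has squared norm at most $2$. Writing $g_i$ for the value of $g$ at step $i$, nonexpansiveness of the projection and telescoping give

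$$\sum_i\big[\mathcal A_i(x_i,X_i)-\mathcal A_i(y,yy^\top)\big]\le\frac1\eta+2\eta\sum_i\|g_i\|^2.$$

Define $a_i=\lambda g_i^\top(x_i-y)$ and $b_i=\lambda^2g_i^\top V_ig_i+2\lambda\eta\|g_i\|^2$. Multiplying the last display by $\lambda$ gives

$$\sum_i(a_i+a_i^2-b_i)\le\lambda/\eta=d/\nu.\tag{8}$$

*Step 4: concentration.* We have $|a_i|\le1/2$ and $0\le b_i\le3/16$. On these ranges, $e^{-a-a^2}\le1-a$ and $e^b\le1+2b$. Thus

$$\mathbb E_i\,e^{-a_i-a_i^2+b_i}\le1-\mathbb E_ia_i+3\mathbb E_ib_i.$$

By (5) and (7), $\mathbb E_ib_i\le128\nu\kappa\lambda^2\mathbb E_i\|H\|^2\lesssim c_0\lambda\epsilon_j$. Replacing $G$ by $g$ changes the left side of (6) by at most

$$2(4\lambda)^{p-1}\mathbb E_i\|G\|^p\lesssim\lambda^{p-1}(\kappa d)^{p/2}s^p.$$

For $(p,\nu)=(2,d)$, the right side equals $c_0\epsilon_j$. For $(p,\nu)=(4,1)$, it equals $c_0^3\epsilon_j^3d^2/(\kappa s^2)\le c_0^3\epsilon_j$. Hence, for $c_0$ small enough, (6) gives

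$$\mathbb E_i\,e^{-a_i-a_i^2+b_i}\le\exp\{-\lambda(f_j(x_i)-f^*-\epsilon_j/2)\}.$$

It follows that $\exp\sum_i[\lambda(f_j(x_i)-f^*-\epsilon_j/2)-a_i-a_i^2+b_i]$ has mean at most one. By Markov's inequality and (8), with probability at least $1-e^{-\ell_j}$,

$$\lambda\sum_{i\le M_j}\big(f_j(x_i)-f^*-\epsilon_j/2\big)\le d/\nu+\ell_j.$$

The choice of $M_j$ and convexity now give $f(y_j)-f^*\le\epsilon_j$.

*Step 5: summing over stages.* The failure probabilities sum to at most $\delta$. We have $J\lesssim\Lambda$ and $\epsilon_j\ge4^{J-j-1}\epsilon$. Therefore

$$\sum_jM_j\lesssim\kappa(d+\nu\ell)\sum_j(J-j+2)\Big(\frac{\sigma^2}{\epsilon_j^2}+d^2\Big)\lesssim\kappa(d+\nu\ell)(n_0+d^2\Lambda^2).$$

By (C2), $d^2\Lambda^2\le n_0$. $\square$

## C PROOFS FOR SECTION 6

We use the following published result.

**Fact** ([2, Theorem 1 and Corollary 35]). *Let $U$ be $\mu'$-strongly convex on $\mathbb R^d$ with $L'$-Lipschitz gradient. The random-walk Metropolis kernel with target proportional to $e^{-U}$ and increments $\mathcal N(0,I/(dL'))$ has spectral gap at least $1.972\cdot10^{-4}\,e^{-2}\mu'/(L'd)$.*

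### C.1 Proof of Lemma 6.2

Define

$$U_\beta=\beta(f-f^*)+\frac{\|\cdot\|^2}{2R^2},\qquad\Xi(\beta)=\int e^{-U_\beta},\qquad\pi_j=\frac{e^{-U_{\beta_j}}}{\Xi(\beta_j)}.$$

Let $Q_j$ be the proposal kernel in phase $j$. Neither $\pi_j$ nor $Q_j$ depends on $\hat f$.

*Step 1: successive targets are close.* For $0<\alpha<1$, convexity and $U_\beta(x^*)\le1/2$ give

$$U_\beta((1-\alpha)x+\alpha x^*)\le(1-\alpha)U_\beta(x)+\alpha/2\le U_{(1-\alpha)\beta}(x)+\alpha/2.$$

Exponentiating and integrating yields

$$\Xi((1-\alpha)\beta)\le e^{\alpha/2}(1-\alpha)^{-d}\,\Xi(\beta).\tag{9}$$

The function $\Xi$ is decreasing. For $j\ge2$, (9) with $\alpha=1/(2d)$ therefore gives

$$\int\frac{\pi_{j-1}^2}{\pi_j}=\frac{\Xi(2\beta_{j-1}-\beta_j)\,\Xi(\beta_j)}{\Xi(\beta_{j-1})^2}\le2e^{1/4}\le3.$$

For $j=1$, we use $f(x)-f^*\le L(\|x\|^2+R^2)$. The integral is then at most

$$\mathbb E_{\pi_0}e^{\beta_1(f-f^*)}\le e^{1/4}\big(1-\tfrac1{2d}\big)^{-d/2}\le3.$$

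*Step 2: a clipped run.* Condition on $\hat f$. Let $\tilde f(x)$ be the projection of $\hat f(x)$ onto $[f(x)-\Delta,f(x)+\Delta]$, and let $\mathcal U=\{x:\tilde f(x)\ne\hat f(x)\}$. The *clipped run* is Algorithm 2 with $\tilde f$ in place of $\hat f$ and the same random numbers. The two runs agree unless the initial point or a proposal of the clipped run lies in $\mathcal U$.

Let $\tilde\pi_j$ be the target of the clipped run in phase $j$, with $\tilde\pi_0=\pi_0$. Since $\beta_j\Delta\le w$, the supremum of $\tilde\pi_j/\pi_j$ is at most $e^{2w}$ times its infimum. In particular,

$$e^{-2w}\le\frac{\tilde\pi_j}{\pi_j}\le e^{2w},\qquad\int\frac{\tilde\pi_{j-1}^2}{\tilde\pi_j}\le3e^{6w}.\tag{10}$$

The condition number of $U_{\beta_j}$ is at most $\kappa$. By the Fact, the lazy kernel for $\pi_j$ has spectral gap at least $10^{-5}/(\kappa d)$. Its Dirichlet form is

$$\tfrac14\iint(\varphi(x)-\varphi(x'))^2\,Q_j(x,x')\min\{\pi_j(x),\pi_j(x')\}\,dx\,dx'.$$

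Replacing $\pi_j$ by $\tilde\pi_j$ multiplies this form by at least $\inf\tilde\pi_j/\pi_j$, and multiplies the variance of $\varphi$ by at most $\sup\tilde\pi_j/\pi_j$. So the clipped kernel has gap at least $10^{-5}e^{-2w}/(\kappa d)$.

Put $\varsigma=e^{-w}/(8J^2)$. By (10) and the choice of $S$, phase $j$ started from $\tilde\pi_{j-1}$ ends within total variation distance $\varsigma$ of $\tilde\pi_j$. By induction, the clipped run ends phase $j$ within distance $j\varsigma$ of $\tilde\pi_j$.

*Step 3: the clipped run avoids $\mathcal U$.* Suppose that phase $j$ is started exactly from $\tilde\pi_{j-1}$. A reversible kernel is a contraction on $L^2(\tilde\pi_j)$. Hence, at every step, the density of the state with respect to $\tilde\pi_j$ has squared $L^2$ norm at most $3e^{6w}$. By the Cauchy–Schwarz inequality and (10), each proposal lies in $\mathcal U$ with probability at most

$$\Big(3e^{6w}\int Q_j(x,\mathcal U)^2\,\tilde\pi_j(dx)\Big)^{1/2}\le\big(3e^{8w}\,(\pi_jQ_j)(\mathcal U)\big)^{1/2}.$$

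Using the actual starting law adds at most $J\varsigma$ per phase.

Now average over $\hat f$. Since $\pi_jQ_j$ is deterministic, Fubini's theorem gives $\mathbb E[(\pi_jQ_j)(\mathcal U)]\le q_0$. Likewise, $\mathbb E[\pi_0(\mathcal U)]\le q_0$. By Jensen's inequality, the two runs differ with probability at most

$$q_0+J^2\varsigma+JS\sqrt{3e^{8w}q_0}\le e^{-w}/2.$$

*Step 4: the clipped run succeeds.* Markov's inequality applied to $e^{\beta_J(f-f^*)/2}$, together with (10) and (9) at $\alpha=1/2$, gives

$$\tilde\pi_J\{f-f^*>\epsilon\}\le e^{2w}e^{-6d}e^{1/4}2^d\le e^{-w}/4.$$

The last inequality uses $w\le d$. The total failure probability is at most $e^{-w}/2+J\varsigma+e^{-w}/4\le e^{-w}$. $\square$

### C.2 Proof of Theorem 6.3

Apply Lemma 6.2 with accuracy $\epsilon/2$. We have $J\lesssim d\Lambda$ and $\log(JS)\lesssim w+\log(\kappa d\Lambda)$. By (1), it suffices to use $B\lesssim w+\log(\kappa d\Lambda)$ blocks, each of $O(n_0d^2/w^2)$ records. One run evaluates $\hat f$ at no more than $JS+1$ points.

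Perform $n_1=\lceil\log(2/\delta)/w\rceil$ runs on disjoint data. With probability at least $1-\delta/2$, one of them returns an $\epsilon/2$-solution. By (1), $O(n_0\ell)$ further records estimate all $n_1$ objective values to within $\epsilon/4$, with probability at least $1-\delta/2$. The candidate with the smallest estimate is then an $\epsilon$-solution.

Adding the record counts gives the bound on $N$. Since $\Lambda\le n_0$ by (C2), the effort is at most $e^{2w}(\kappa dn_0\ell)^C$. $\square$

## D PROOF OF THEOREM 7.1

**Part (i).** We first extend $f$ to $\mathbb R^d$ by the perspective construction used in bandit convex optimization [12]. Let $\alpha=\epsilon/M$, $\mathcal X'=(1-\alpha)\mathcal X$ and $A=M/\alpha$. Convexity gives $\inf_{\mathcal X'}f\le\inf_{\mathcal X}f+\epsilon$. Define

$$s(x)=\min\{t\ge1:x/t\in\mathcal X'\}.$$

This function is convex, and $s(x)-1\le2\|x\|$.

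If $v$ is a subgradient of $f$ at $y\in\mathcal X'$, then comparison with $y/(1-\alpha)\in\mathcal X$ shows that $v^\top y\le A$. For $t'\ge t\ge s(x)$ and $y=x/t$, it follows that

$$t'f(x/t')\ge t'f(y)-(t'-t)v^\top y\ge tf(y)-(t'-t)A.$$

Thus the jointly convex function $tf(x/t)+A(t-1)$ is nondecreasing in $t\ge s(x)$. Its minimum over $t$ is convex in $x$ and is attained at $t=s(x)$. Therefore

$$g(x)=\max\big\{s(x)f(x/s(x))+A(s(x)-1),\ (A+2M)(s(x)-1)\big\}$$

is convex. It equals $f$ on $\mathcal X'$, and $g(x)\ge f(x/s(x))\ge0$ everywhere.

When $s(x)\ge2$, the second term attains the maximum, so $g(x)$ is known without simulation. When $s(x)<2$, estimating $f(x/s(x))$ to within $\Delta/4$ gives an estimate $\hat g(x)$ within $\Delta/2$ of $g(x)$.

Put $A'=2(A+2M)$. Since $g$ is convex and $0\le g\le M+A'\|\cdot\|$, it is $A'$-Lipschitz. Its Moreau envelope $g_0$ with parameter $\Delta/A'^2$ is nonnegative, lies between $g-\Delta/2$ and $g$, and has $(A'^2/\Delta)$-Lipschitz gradient. Hence

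$$h=g_0+\epsilon\|\cdot\|^2/R^2$$

satisfies Assumption 1, with radius $R\sqrt{M/\epsilon}$ and condition number polynomial in $dRM/\epsilon$.

Apply Lemma 6.2 with $w=1$ to $h$ and the estimate $\hat g+\epsilon\|\cdot\|^2/R^2$. By (1), $O(n_0d^2\log(dRM/\epsilon))$ records suffice. An $\epsilon$-solution $x$ for $h$ satisfies

$$f(x/s(x))\le g(x)\le\min h+\epsilon+\Delta/2\le\inf_{\mathcal X}f+4\epsilon.$$

Replace $\epsilon$ by $\epsilon/8$, and repeat and select among the feasible points $x/s(x)$ as in Section C.2.

**Part (ii).** Take $a=16/D$, $\gamma^2=8/D$ and $f_u=(32\epsilon/a)(h_u+2)$ on the unit ball. Since $h_u(0)=0$, $\|\nabla h_u(0)\|=a$ and the gradient is $3$-Lipschitz, we have $|h_u|\le2$ on the ball. Hence $0\le f_u\le8D\epsilon\le M$. The minimizer of $f_u$ is feasible by Lemma 4.1(i). The proof of Theorem 4.3(i) now applies with $m=D$ and $\rho=1$, after adding the same constant to $f_0$. $\square$

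## E PROOFS FOR SECTION 3

### E.1 Proofs of Theorems 3.1 and 3.2

If $D\ge\kappa_0$, the lower bounds follow from Lemma 4.2 and Theorem 4.3. If $D<\kappa_0$, they follow from Lemma 4.2 alone.

For the upper bounds, take $w=\min\{d,\lfloor\frac14\log T\rfloor\}$ in Theorem 6.3. By (C3), with $C_*$ large, we have $w\ge1$, $w\asymp d/D$ and $\log(\kappa d\Lambda)\lesssim w$. The effort is at most $\sqrt T\,(\kappa dn_0\ell)^C\le T$. Hence

$$N_2(T)\lesssim n_0D^2(w+\ell)\lesssim n_0(Dd+D^2\ell)\lesssim n_0d^2\ell.$$

If $\kappa\le d$, Theorem 5.2 also gives $N_2(T)\lesssim n_0\kappa d\ell$ and $N_4(T)\lesssim n_0\kappa(d+\ell)$. Its effort is within the budget by (C3). $\square$

### E.2 Proof of Corollary 3.3

Let $d_*=d\min\{\kappa,d\}$ when $T$ is finite, and $d_*=d$ when $T=\infty$.

*Lower bounds.* Suppose that the regret is at most $K\epsilon/8$ on every instance. By convexity and Markov's inequality, the average of $x_1,\dots,x_K$ is an $\epsilon$-solution with probability at least $7/8$.

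For finite $T$, Theorem 3.1 then forces $K\gtrsim n_0d_*/\log^2T$. This is false for $\epsilon=c\,\sigma\sqrt{d_*/K}/\log T$ with $c$ small. This choice of $\epsilon$ satisfies (C1) because $K\ge\Gamma^C$. For $T=\infty$, use Lemma 4.2 with $\epsilon=c\,\sigma\sqrt{d/K}$.

*Upper bounds.* In each period $k\ge K^{1/4}$ that is a power of two, solve the problem with $\delta=1/K$ and $\epsilon=C'\sigma\sqrt{d_*/k}\,\log K$. Keep the resulting decision until the next solve.

For finite $T$, use Theorem 5.2 if $\kappa\le d$, and Theorem 6.3 with $w=1$ otherwise. For $T=\infty$, use Theorem 6.3 with $w=d$. When $K\ge\Gamma^C$, conditions (C1) and (C2) hold and $\Lambda\lesssim\log K$. Each solve needs $O(n_0d_*\log^2K)$ records, which is at most $k$ for a large universal $C'$. For finite $T$, the total effort is at most $K^C$.

Replace any returned decision of norm greater than $2R$ by $0$. This never changes an $\epsilon$-solution, and it bounds the loss in each period by $9LR^2/2$. Implement $0$ before the first solve. The initial periods and the failure events then contribute $O(LR^2K^{1/4})$, which is $O(\sigma\sqrt K)$ because $LR^2\le\sigma\Gamma$. The successful solves contribute

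$$O\Big(\sigma\sqrt{d_*}\,\log K\sum_{2^j\le K}2^{j/2}\Big)=O\big(\sigma\sqrt{d_*K}\log K\big).\qquad\square$$
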